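# How Far Feature Learning Can Improve Neural Scaling Laws in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Atanasov and Pehlevan predicted that feature learning raises the training-time exponent of a two-layer linear network from $\beta$ to $2\beta/(1+\beta)$ on hard tasks, whose source exponent is $\beta<1$. We determine how far this exponent can be raised by choosing the learning rates, at batch size one, for Gaussian features with capacity exponent $\alpha>1$ and noiseless labels. We construct an explicit schedule of layer-wise, sample-dependent learning rates that takes at most three consecutive gradient steps on each sample. On hard tasks, at infinite width and depth $L$, its exponent is exactly

$$\chi_L=\alpha\beta\left[1-(1-1/\alpha)^L\right].$$

In the original two-layer model this is $(2-1/\alpha)\beta$. As the depth grows it tends to $\alpha\beta$, which no schedule can exceed. A variant that visits each sample twice approaches the same limit on easy tasks, $1<\beta\le 2-1/\alpha$. For hard tasks we also find that the best exponent in the compute budget $Nt$ is $\alpha\beta/2$. The gain comes from shrinking features that have already been used. The schedule is an extremal example, and we make no claim about constant learning rates.

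## 1 Introduction

The test loss of a neural network often falls as a power of the number of steps $t$ and of the model size $N$ (Kaplan et al., 2020; Hoffmann et al., 2022). In the lazy regime the exponents are set by two numbers. The capacity $\alpha$ describes the decay of the kernel spectrum, and the source $\beta$ describes the difficulty of the target (Bordelon et al., 2024a; Paquette et al., 2024).

Bordelon et al. (2024b), henceforth BAP, added a trainable hidden layer to this setting. For $\beta<1$ their mean field analysis gives

$$\mathcal L(t,N)\approx t^{-\chi}+N^{-\alpha\beta},\qquad \chi_{\rm lazy}=\beta,\qquad \chi_{\rm rich}=\frac{2\beta}{1+\beta}. \tag{1}$$

The rich exponent is derived for gradient flow and comes from growth in the overall scale of the kernel. It is smaller than one, smaller than $2\beta$, and independent of $\alpha$. For $\beta>1$ they find no gain. Their analysis fixes the learning rates, so it leaves open whether these limits belong to the model or to one way of training it.

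**Question: *What is the best scaling exponent that gradient steps can reach in this model and its deeper versions, if each step sees one sample and the learning rates are free?***

### 1.1 Our Contributions

Throughout, features are Gaussian, labels are noiseless and $\alpha>1$.

1. We show that three ordinary gradient steps on one sample can shrink the hidden features and return the readout exactly to its starting point (Lemma 2). The learning rates are nonnegative and given in closed form.
2. Applying these steps one layer at a time gives expected loss $O(t^{-\chi_L}+N^{-\alpha\beta})$ on hard tasks (Theorem 3). In BAP's two-layer model, $\chi_2$ exceeds $\chi_{\rm rich}$ whenever $\beta>1/(2\alpha-1)$.
3. We prove a matching lower bound at infinite width and large readout norm. It also covers other stage lengths and other label-independent amounts of shrinking (Theorem 4).
4. At infinite width, the supremum of the exponent over depths and schedules is $\alpha\beta$ for every $\beta\le2-1/\alpha$. On hard tasks the supremum of the compute exponent is $\alpha\beta/2$ (Corollary 6 and Table 1).

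### 1.2 Related Works

The closest work is BAP, whose model, initialization and gradient update we use. Watanabe et al. (2026) study how depth improves the training-time law of linear networks in continuous time. We count discrete single-sample steps, where the sample budget and the stability of each step matter. For fixed features, Bordelon and Mori (2026) optimize learning rate schedules, and Lavie et al. (2026) find that adaptive rescaling accelerates training until it meets a stability ceiling.

Changing the optimizer can also change the exponent. In our notation, the dimension-adapted momentum of Ferbach et al. (2025) multiplies $\beta$ by $2-1/\alpha$, the factor we obtain with two layers and no momentum. Corner gradient descent approaches the factor $\min\{2,\alpha,2/(\beta+1/\alpha)\}$ (Yarotsky, 2025). Our factor tends to $\alpha$, which is larger when $\alpha>2$ or $\alpha\beta>1$. The rate $n^{-\alpha\beta}$ itself is familiar from kernel regression solved exactly on $n$ samples (Spigler et al., 2020), and explicit preconditioning gives statistically optimal streaming algorithms (arXiv:2612.08755). What is new here is that a network approaches this rate through $O(n)$ of its own single-sample gradient steps.

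Several ingredients have precedents. Large steps reduce the kernel in the catapult and edge-of-stability regimes (Lewkowycz et al., 2020; Cohen et al., 2021), and noise-driven oscillation of a readout shrinks the layer below it (Zhang et al., 2026). The map our layers learn is a version of the novelty filter of Kohonen and Oja (1976). Recursive preconditioning is established in numerical linear algebra (Dereziński and Sidford, 2025), and repeating a sample is known as data echoing (Choi et al., 2019). Proposition 1 uses standard arguments and serves as a benchmark.

## 2 Model of Scaling Laws with Scheduled Feature Learning

The infinite-width features are $\psi\sim\mathcal N(0,\Lambda)$, with $\Lambda=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$, and the label is $y=w^\star\cdot\psi$. We assume the source and capacity conditions

$$\lambda_k\asymp k^{-\alpha},\qquad \lambda_k(w_k^\star)^2\asymp k^{-1-\alpha\beta},\qquad \alpha>1,\quad\beta>0. \tag{2}$$

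A model of size $N$ sees $x=A\psi$, where the frozen $N\times\infty$ matrix $A$ has independent $\mathcal N(0,1/N)$ entries. Infinite width, $N=\infty$, means $A=I$. The network of depth $L\ge2$ is

$$f=w^\top B_{L-1}\cdots B_1x,\qquad B_\ell(0)=I,\qquad w(0)=0. \tag{3}$$

Samples arrive in an i.i.d. stream. A **step** is a simultaneous gradient step on $\frac12(y-f)^2$ for one sample, with a nonnegative learning rate for each layer. A run of $t$ steps may use only the first $t$ samples, and repeated steps on a sample all count toward $t$. For $L=2$ this is the model of BAP, in the form of their Appendix B, with their two rates $\eta$ and $\eta\gamma$ varying independently from step to step.

For a linear function $z$ of $\psi$, write $\|z\|^2=\mathbb E_\psi z^2$. The test loss is $\mathcal L=\|y-f\|^2$, and $|\cdot|$ is the Euclidean norm. Constants depend only on (2) unless a subscript indicates otherwise. An exponent $\chi$ is **attained** if $t^\chi\mathcal L$ is bounded in probability, where the schedule may depend on the horizon $t$.

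## 3 Bottlenecks at Batch Size One

Call a schedule **conservative** if it treats the samples one after another, and its steps on each sample together move the prediction on that sample by a fraction $\omega\in[0,1]$ of the residual. The fraction may depend on anything, and individual steps may overshoot.

**Proposition 1.**

*(a) Lazy bottleneck. Let $\beta<1$ and $N=\infty$. If the hidden layers are frozen, every conservative schedule has $\mathbb E\mathcal L\ge c\,t^{-\beta}$.*

*(b) Data and model bottleneck. For any $\beta>0$, depth and learning rates, a network trained on the first $n$ samples has $\mathcal L\ge c\min\{n,N\}^{-\alpha\beta}$ with probability at least $c$. The samples may be reused without limit.*

The proof is in Appendix A. It also shows that $n^{-\alpha\beta}$ bounds the expected loss of every learning algorithm when the target coefficients are independent Gaussians. By part (b), the exponent $\chi_{\rm rich}$ cannot persist at a fixed batch size when $\alpha(1+\beta)<2$.

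Our main schedule is conservative. By part (a), it could not beat $\beta$ on hard tasks with frozen features.

## 4 A Schedule That Shrinks Used Features

**Three Steps on One Sample.** Suppose that one hidden layer $B$ is active and that all hidden layers above it equal $I$. On the current sample, let $h$ be the input to this layer, $u=Bh$ its output, and $r=y-w\cdot u$ the residual. We write $\eta$ for the rate of the readout and $\zeta$ for the rate of $B$. All other rates are zero.

**Lemma 2.** *Let $w,u,r$ be nonzero, and choose $c>0$ with $\omega=c|h|^2\le1$. Put $g=y+|w|^2|u|^2/(2r)$. Take three steps on the sample with the following rates, all computed from the values before the first step.*

| Step | Readout rate $\eta$ | Hidden rate $\zeta$ |
|---|---|---|
| 1 | $2/\lvert u\rvert^2$ | $0$ |
| 2 | $2/\lvert u\rvert^2$ | $c\lvert u\rvert^2/(2r^2)$ |
| 3 | $0$ | $cg\big/\big(\lvert w\rvert^2[(1-\omega)r+\omega g]\big)$ |

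*These rates are nonnegative, the readout ends where it began, and*

$$B\ \leftarrow\ B+c\left(\frac{y\,w}{|w|^2}-Bh\right)h^\top. \tag{4}$$

The readout performs one period of an oscillation at its stability threshold. The hidden layer moves while the readout is displaced, which creates the term $-cBhh^\top$. As a result, the row of $B$ along $w$ takes a least mean squares (LMS) step toward the label, and every orthogonal row takes the same step toward zero.

Update (4) is also a single SGD step for $B$ on the penalized loss $\frac12r^2+\frac12(|w|^2|u|^2-f^2)$. Lemma 2 produces it without a penalty.

**The Cascade.** The schedule has two parameters, a stage length $m$ and a readout norm $s$.

- **Start.** On a first sample $(x^{(0)},y^{(0)})$, take a readout step of rate $s/(|y^{(0)}||x^{(0)}|)$, then a step on $B_1$ of rate $1/(s^2|x^{(0)}|^2)$. This sets $w=se$ for a unit vector $e$ and fits the sample.
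- **Stages $\ell=1,\dots,L-1$.** Let $h_\ell=B_{\ell-1}\cdots B_1x$ be the input to layer $\ell$, and let $\rho_\ell=\mathbb E_\psi|h_\ell|^2$. On each of $m$ fresh samples, apply Lemma 2 to $B_\ell$ with $c=1/(|h_\ell|^2+\rho_\ell)$.
- **Stage $L$.** On each of $m$ fresh samples, take one readout step of rate $1/(|h_L|^2+\rho_L)$.

This takes at most $3Lm$ steps, so we set $m=\lfloor t/(3L)\rfloor$. Apart from $s$, the rates depend only on scalars from the current forward pass and on one mean squared activation per layer. Appendix B proves Lemma 2 and shows that the schedule is well defined almost surely.

## 5 Power Law Scalings from Shrinking Features

Define

$$\kappa_\ell=1-(1-1/\alpha)^\ell,\qquad \chi_L=\alpha\beta\kappa_L.$$

These numbers satisfy

$$\kappa_0=0,\qquad \alpha\kappa_\ell=1+(\alpha-1)\kappa_{\ell-1}. \tag{5}$$

**Theorem 3 (Hard tasks).** *Let $\beta<1$, $L\ge2$, $10\le N\le\infty$ and $t\ge3L$. For any $s^2\ge t^{\alpha-1}$, the cascade satisfies*

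$$\mathbb E\mathcal L\le C^L\big(t^{-\chi_L}+N^{-\alpha\beta}\big). \tag{6}$$

**Accelerated Training with Depth.** Recursion (5) has a simple reading. At batch size one, the usable learning rate is the inverse of the total variance of the features. If earlier layers have removed the top $k$ modes, this variance is about $k^{1-\alpha}$. The next layer then reaches the mode $k'$ given by $(k')^{\alpha}\approx mk^{\alpha-1}$.

Removing modes could destroy information that later layers need. The cascade avoids this because the residual and the hidden features are transformed by the same random linear map. The coefficients that express the residual in terms of the features therefore stay the same from layer to layer. Appendix D builds the proof on this identity.

**Depth Bottleneck.** The exponent in (6) is exact, and retuning the cascade does not improve it.

**Theorem 4.** *Let $N=\infty$, $\beta>0$ and $L\ge2$.*

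*(a) For each $t\ge 3L$ and all sufficiently large $s$, the cascade has $\mathbb E\mathcal L\ge c_L\,t^{-\chi_L}$.*

*(b) In the limit $s\to\infty$, the same bound holds for any fixed stage lengths with total at most $t$, and any fractions $\omega\in[0,1]$ chosen from the inputs seen so far. Here the loss is also averaged over uniformly random signs of the $w_k^\star$.*

**Easy Tasks.** When $\beta>1$, the coefficients of the residual can be made smaller as well. For $L\ge3$, define the **two-sweep cascade** by two changes:

- Stage 1 is skipped.
- Each stage $2\le\ell\le L-1$ first visits its $m$ samples in reverse order, taking one ordinary step on $B_\ell$ of rate $c/s^2$ for each. It then proceeds as before on the same samples.

We take $m=\lfloor t/(4L)\rfloor\ge1$ for this variant.

**Theorem 5 (Easy tasks).** *Let $N=\infty$ and $1<\beta\le2-1/\alpha$.*

*(a) The cascade of Theorem 3 has $\mathbb E\mathcal L\le C^Lt^{-\alpha\kappa_L}$. For $L=2$ this exponent is $2-1/\alpha$.*

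*(b) For $L\ge3$, $\delta>0$ and all sufficiently large $s$, depending on $t$, $L$ and $\delta$, the two-sweep cascade satisfies*

$$\mathcal L\le C_{L,\delta}\;t^{-1-(\alpha\beta-1)\kappa_{L-2}}$$

*with probability at least $1-\delta$.*

**Compute Optimal Scaling Laws.** As in BAP, we measure compute by the product $Nt$.

**Corollary 6.**

*(a) For $N=\infty$ and $0<\beta\le2-1/\alpha$, the supremum of the attained exponents over all depths and schedules is $\alpha\beta$.*

*(b) For $\beta<1$ and large $t$, depth $L=\lceil\alpha\ln\ln t\rceil$ gives $\mathbb E\mathcal L\le(\ln t)^{C}\min\{t,N\}^{-\alpha\beta}$ for all $N\ge10$.*

*(c) For $\beta<1$, the supremum of the compute exponents is $\alpha\beta/2$.*

*Proof.* Proposition 1(b) gives the ceilings in (a) and (c), since $\min\{t,N\}\le\sqrt{Nt}$.

To approach the ceiling in (a), let $L\to\infty$ in Theorems 3 and 5(b). The proof of Theorem 3 uses only the upper bound on the target in (2), so it applies to a target with $\beta=1$ for every smaller source exponent.

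In (b), we have $(1-1/\alpha)^L\le1/\ln t$, so $t^{-\chi_L}\le \exp(\alpha\beta)\,t^{-\alpha\beta}$. The factor $C^L$ is at most a power of $\ln t$.

For (c), take $N\asymp t^{\kappa_L}$ in (6) and let $L\to\infty$. ∎

| Training | Exponent in $t$ | Exponent in $Nt$ |
|---|---|---|
| Lazy | $\beta$ | $\frac{\alpha\beta}{\alpha+1}$ |
| Rich, as predicted by BAP | $\frac{2\beta}{1+\beta}$ | $\frac{2\alpha\beta}{\alpha(1+\beta)+2}$ |
| Cascade, two layers | $(2-\frac1\alpha)\beta$ | $\frac{\alpha\beta(2\alpha-1)}{\alpha^2+2\alpha-1}$ |
| Cascade, depth $L$ | $\alpha\beta\kappa_L$ | $\frac{\alpha\beta\kappa_L}{1+\kappa_L}$ |
| Supremum over depths and schedules | $\alpha\beta$ | $\frac{\alpha\beta}{2}$ |

*Table 1: Exponents for hard tasks. The compute entries for the cascade are those guaranteed by Theorem 3.*

## 6 Discussion

With frozen features, conservative single-sample steps cannot beat the exponent $\beta$ on hard tasks. With trainable features, the first hidden layer closes a fraction $1/\alpha$ of the gap between $\beta$ and the statistical limit $\alpha\beta$. Each further layer closes the same fraction of what remains.

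**The Source Hypothesis Depends on the Schedule.** BAP conjecture that feature learning improves the exponent only when $\beta<1$. Theorem 5(a) gives an improvement throughout $1<\beta<2-1/\alpha$ in their own two-layer model. Any proof of the hypothesis must therefore restrict the training schedule.

**Ordering of Models.** Our exponents involve $\alpha$, so they need not preserve the lazy ranking of models. A model with $(\alpha,\beta)=(1.1,0.5)$ beats one with $(2,0.4)$ in the lazy regime. The first can never exceed the exponent $0.55$, while the second attains $0.6$ with two layers.

**Limitations and Future Directions.**

- The networks are linear, the features Gaussian and the labels noiseless.
- The learning rates are unbounded and depend on the current sample. The loss can be very large between the steps of Lemma 2, and the schedule assumes that each $\rho_\ell$ is known.
- The budget $Nt$ does not charge for the $N^2$ entries of a hidden layer.
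- At a fixed depth, Theorem 4 proves optimality only among cascades. Optimality among all schedules is proved only as the depth grows.

We do not know the best exponent when every step must use a fresh sample and the unpenalized loss, or when $\beta>2-1/\alpha$.

## References

- R. Berthier, F. Bach, P. Gaillard (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS.
- B. Bordelon, A. Atanasov, C. Pehlevan (2024a). A dynamical model of neural scaling laws. ICML.
- B. Bordelon, A. Atanasov, C. Pehlevan (2024b). How feature learning can improve neural scaling laws. arXiv:2409.17858.
- B. Bordelon, F. Mori (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett.
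- N. Cesa-Bianchi, P. Long, M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks.
- D. Choi, A. Passos, C. Shallue, G. Dahl (2019). Faster neural network training with data echoing. Preprint.
- J. Cohen et al. (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- M. Dereziński, A. Sidford (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette (2025). Dimension-adapted momentum outscales SGD. arXiv:2505.16098.
- J. Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- J. Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- T. Kohonen, E. Oja (1976). Fast adaptive formation of orthogonalizing filters and associative memory in recurrent networks of neuron-like elements. Biol. Cybernetics.
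- I. Lavie, C. Lauditi, C. Pehlevan (2026). A solvable model of adaptive learning rate rescaling: acceleration, stability & scaling. arXiv:2610.06701.
- A. Lewkowycz et al. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington (2024). 4+3 phases of compute-optimal neural scaling laws. NeurIPS.
- *Preconditioning and momentum are all you need for high-dimensional linear regression* (2026). arXiv:2612.08755.
- S. Spigler, M. Geiger, M. Wyart (2020). Asymptotic learning curves of kernel methods. J. Stat. Mech.
- T. Watanabe, R. Karakida, J. Teramae (2026). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- D. Yarotsky (2025). Corner gradient descent. arXiv:2504.12519.
- T. Zhang et al. (2026). On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.

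# Appendix

## A Proof of the Bottlenecks

### A.1 A Pathwise Inequality

The following is a classical estimate for normalized LMS, in the style of Cesa-Bianchi et al. (1996). Let $a'=a+\omega rh/|h|^2$, where $r=z-a\cdot h$ and $\omega\in[0,1]$. Then for every vector $v$,

$$|a'-v|^2\le|a-v|^2+\frac{(z-v\cdot h)^2}{|h|^2}. \tag{7}$$

To see this, put $\xi=z-v\cdot h$, so that $(a-v)\cdot h=\xi-r$. The increment of $|a-v|^2$, multiplied by $|h|^2$, is

$$2\omega r(\xi-r)+\omega^2r^2\le\omega(2r\xi-r^2)\le\xi^2 .$$

### A.2 Lazy Bottleneck

Let $v$ be the truncation of $w^\star$ to its first $\lceil t^{1/\alpha}\rceil$ coordinates. By (2), $|v|^2\lesssim t^{1-\beta}$ and $\|y-v\cdot\psi\|^2\lesssim t^{-\beta}$.

Since $|\psi|^2\ge\lambda_{10}\chi^2_{10}$, the moment $\mathbb E|\psi|^{-8}$ is finite. Cauchy–Schwarz then gives $\mathbb E[(y-v\cdot\psi)^2/|\psi|^2]\lesssim t^{-\beta}$. Summing (7) over at most $t$ samples yields $\mathbb E|w|^2\lesssim t^{1-\beta}$.

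For the block of coordinates $S=(J,2J]$,

$$\mathcal L\ge\lambda_{2J}|w^\star_S-w_S|^2\ge\lambda_{2J}\left(\tfrac12|w_S^\star|^2-|w|^2\right),\qquad |w_S^\star|^2\gtrsim J^{\alpha(1-\beta)}.$$

Taking $J$ to be a large constant multiple of $t^{1/\alpha}$ proves Proposition 1(a).

### A.3 Data and Model Bottleneck

Let $V$ be the span of the $n$ inputs. By induction on the steps, $w\in V$ and each $B_\ell-I$ has its row and column spaces in $V$. Thus $f$ belongs to $U=\{\theta\cdot A\psi:\theta\in V\}$, a space of dimension at most $d=\min\{n,N\}$.

Work in the orthonormal basis $\psi_k/\sqrt{\lambda_k}$, where $y$ has coordinates $y_k=\sqrt{\lambda_k}w^\star_k$. Restrict $U$ to the coordinates $S=(2d,4d]$, and let $Q$ be the orthogonal projection of $\mathbb R^S$ onto this restriction. Then $\mathcal L\ge Y:=|(I-Q)y_S|^2$.

Flip the sign of coordinate $k$ in every sample and, for finite $N$, the sign of column $k$ of $A$. This preserves their law and conjugates $Q$ by the flip. Hence $\mathbb EQ$ is diagonal, with entries in $[0,1]$ and trace at most $d$. It follows that

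$$\mathbb EY=\sum_{k\in S}y_k^2(1-\mathbb EQ_{kk})\ge d\min_{k\in S}y_k^2\gtrsim d^{-\alpha\beta}. \tag{8}$$

Since also $Y\le|y_S|^2\lesssim d^{-\alpha\beta}$, we have $Y\ge\frac12\mathbb EY$ with probability bounded below. This proves Proposition 1(b). ∎

Now suppose that the $y_k$ are independent centered Gaussians with variances $\Sigma_{kk}\asymp k^{-1-\alpha\beta}$. After $n$ linear measurements, their posterior covariance is $\Sigma^{1/2}(I-Q')\Sigma^{1/2}$ for a projection $Q'$ of rank at most $n$. As in (8), its trace is at least $c\,n^{-\alpha\beta}$. This bounds the expected loss of any algorithm.

## B Derivation of the Shrinking Update

**Proof of Lemma 2.** A step adds $\eta ru$ to $w$ and $\zeta rwh^\top$ to $B$, using the current values of $r,u,w$. Below, these letters denote the initial values. Put $a=2r/|u|^2$.

Step 1 changes the readout to $w+au$ and the residual to $-r$.

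Step 2 adds $-au$ to the readout, which restores it. Since $\zeta r=c/a$ in this step, it adds $-c(u+w/a)h^\top$ to $B$. The residual becomes

$$r+\omega\left(w\cdot u+|w|^2/a\right)=(1-\omega)r+\omega g .$$

Because $|w||u|\ge|w\cdot u|=|y-r|$,

$$rg=ry+\tfrac12|w|^2|u|^2\ge\tfrac12(y^2+r^2)>0 .$$

So $g$ and the new residual have the same sign, and the rate in step 3 is positive.

Step 3 adds $cg\,wh^\top/|w|^2=c\,(yw/|w|^2+w/a)h^\top$ to $B$. The two changes of $B$ sum to (4). ∎

**The Start.** Put $e=\mathrm{sign}(y^{(0)})\,x^{(0)}/|x^{(0)}|$ and $\Pi=I-ee^\top$. Substituting the two starting rates gives

$$w=se,\qquad B_1=\Pi+\frac{y^{(0)}}{s}\,\frac{e\,x^{(0)\top}}{|x^{(0)}|^2}. \tag{9}$$

**Degenerate Cases.** If $u=0$, then (4) is a single hidden step of rate $c/|w|^2$. Samples with $h=0$ are skipped.

It remains to exclude $r=0$. The coefficient sequence of $f$ lies in the span of finitely many independent Gaussian sequences, namely the rows of $A$ or, when $N=\infty$, the past samples. Almost surely this span does not contain $w^\star$. The residual on a fresh sample is therefore a nondegenerate Gaussian and is nonzero almost surely.

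## C Dynamics of a Single Stage

Let $h$ be a vector of linear functions of $\psi$, with $\rho=\mathbb E|h|^2<\infty$, and draw $m$ fresh samples. For a linear function $z$ of $\psi$, run

$$a_0=0,\qquad a_i=a_{i-1}+c_i\big(z^{(i)}-a_{i-1}\cdot h^{(i)}\big)h^{(i)},\qquad c_i=\frac1{|h^{(i)}|^2+\rho}.$$

Define the **residual operator** by $Rz=z-a_m\cdot h$. It is random and linear in $z$. In particular,

$$R(v\cdot h)=(Pv)\cdot h,\qquad P=(I-c_mh^{(m)}h^{(m)\top})\cdots(I-c_1h^{(1)}h^{(1)\top}). \tag{10}$$

We need a last-iterate bound of the kind studied by Berthier et al. (2020), with constants that do not depend on the covariance of $h$.

**Lemma 7.** *For every $z$ and $v$,*

$$\mathbb E\|Rz\|^2\le8\|z\|^2,\qquad \mathbb E\|R(v\cdot h)\|^2\le\frac{8\rho|v|^2}{m}.$$

*Proof.* The case $\rho=0$ is trivial. Otherwise use an eigenbasis of the covariance of $h$, keeping only the positive eigenvalues $\mu_j$. With $c=1/(|h|^2+\rho)$, put

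$$p_j=\mathbb E[ch_j^2],\qquad G_{jk}=\mathbb E[c^2h_j^2h_k^2],\qquad \nu_j=\mathbb E[c^2h_j^2].$$

Cauchy–Schwarz gives $\mu_j^2\le p_j\,\mathbb E[h_j^2/c]=p_j(2\mu_j\rho+2\mu_j^2)$. Together with $c\le1/\rho$, $c|h|^2\le1$ and $c^2|h|^2\le1/(4\rho)$, this yields

$$\frac{\mu_j}{4\rho}\le p_j\le\frac{\mu_j}{\rho},\qquad\sum_kG_{jk}\le p_j,\qquad\sum_j\nu_j\le\frac1{4\rho}. \tag{11}$$

Write $z=\sum_jb_jh_j+\xi$, where $\xi$ is independent of $h$ and has variance $\sigma^2$. Let $q_j(i)=\mathbb E(b_j-a_{i,j})^2$, so that $\mathbb E\|Rz\|^2=\sum_j\mu_jq_j(m)+\sigma^2$. The factor $c$ is even in each coordinate of $h$, so all cross terms vanish and

$$q(i+1)=Tq(i)+\sigma^2\nu,\qquad T=I-2\,\mathrm{diag}(p)+G .$$

The matrix $T$ is symmetric with nonnegative entries, and $T_{jj}=\mathbb E(1-ch_j^2)^2\le1$. By (11), $T\mathbf 1\le\mathbf 1-p$ entrywise. Telescoping gives

$$\sum_{i\ge0}T^ip\le\mathbf 1. \tag{12}$$

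Split $T=D+O$ into its diagonal and off-diagonal parts. Then $T^i=D^i+\sum_{n<i}D^{i-1-n}OT^n$, so (11) and (12) give

$$T^ip\le p+O\mathbf 1\le2p. \tag{13}$$

Combining (11)–(13), we get $p\cdot q(m)\le2\,p\cdot q(0)+\sigma^2/(4\rho)$. Hence

$$\mathbb E\|Rz\|^2\le8\sum_j\mu_jb_j^2+2\sigma^2\le8\|z\|^2 .$$

For $z=v\cdot h$ we have $\sigma=0$, and (13) gives $p\cdot q(m)\le2\,p\cdot q(i)$ for every $i<m$. Summing over $i$ and using (12) gives $m\,p\cdot q(m)\le2|v|^2$. The second bound follows from (11). ∎

## D Proof of Theorem 3

### D.1 Features and Residual Evolve Together

Let $R_\ell$ be the residual operator of stage $\ell$, built from $h_\ell$. For the start, define

$$R_0z=z-z^{(0)}\,\frac{x^{(0)}\cdot x}{|x^{(0)}|^2},\qquad\text{so that}\qquad R_0(v\cdot x)=(\Pi v)\cdot x .$$

Let $f_\ell$ be the network function after stage $\ell$, and $f_0$ the function after the start. By (9), $y-f_0=R_0y$. At the beginning of each stage $\ell<L$, we have $B_\ell^\top v=v$ for all $v\perp e$.

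Under (4) with $w=se$, the vector $sB_\ell^\top e$ takes an LMS step toward $y$. For $v\perp e$, the vector $B_\ell^\top v$ takes an LMS step toward zero, with the same sample and rate. Stage $L$ is LMS for the readout. Therefore

$$y-f_\ell=R_\ell(y-f_{\ell-1})\quad(\ell\le L),\qquad v\cdot h_{\ell+1}=R_\ell(v\cdot h_\ell)\quad(v\perp e,\ \ell<L). \tag{14}$$

By linearity, for every vector $v$,

$$y-f_L=R_L\cdots R_1R_0(y-v\cdot x)+R_L\big((\Pi v)\cdot h_L\big). \tag{15}$$

Let $\mathcal F_0$ be generated by $A$ and the first sample, and put $\bar\rho_\ell=\mathbb E[\rho_\ell\mid\mathcal F_0]$. Each stage uses fresh samples, so Lemma 7 applies conditionally on the earlier stages. For any $\mathcal F_0$-measurable $v$, identity (15) gives

$$\mathbb E\mathcal L\le2\cdot8^L\,\mathbb E\|R_0(y-v\cdot x)\|^2+\frac{16}{m}\,\mathbb E\big[|v|^2\bar\rho_L\big]. \tag{16}$$

### D.2 Moments at Initialization

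Write $[Z]_p=(\mathbb E|Z|^p)^{1/p}$, with the expectation over all randomness. Let $A_j$ be the $j$th column of $A$, and put $\tau_k=\sum_{j>k}\lambda_j|A_j|^2$. Minkowski's inequality gives $[\tau_k]_2\lesssim k^{1-\alpha}$ for $k\ge1$. It also shows that every moment of $\rho_1=\tau_0$ is bounded uniformly in $N$.

For finite $N$, $|x|^2$ has the law of $|\psi|^2\chi_N^2/N$, with independent factors. So $\mathbb E|x|^{-8}\lesssim1$ for $10\le N\le\infty$. By Hölder's inequality, $\Xi=\rho_1/|x^{(0)}|^2$ satisfies $[\Xi]_3\lesssim1$.

The definition of $R_0$ gives

$$\|R_0z\|^2\le2\|z\|^2+2(z^{(0)})^2\,\Xi. \tag{17}$$

In particular, $\big[\|R_0y\|^2\big]_2\lesssim1$.

### D.3 Decay of the Feature Variance

Fix $1\le k\le m$ and $\ell<L$. We compute $\rho_{\ell+1}$ in an $\mathcal F_0$-measurable orthonormal basis with three parts, using (14) for each.

- The first part spans $\Pi A_1,\dots,\Pi A_k$ and has at most $k$ vectors. We apply the second bound of Lemma 7 to each.
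- The second part spans the rest of $e^\perp$. Its vectors are orthogonal to $A_1,\dots,A_k$, so $\sum_v\|v\cdot x\|^2\le\tau_k$. We apply the first bound $\ell$ times.
- The third part is $e$ itself, for which $e\cdot h_{\ell+1}=f_\ell/s$.

Adding the three contributions gives

$$\bar\rho_{\ell+1}\le\frac{8k}{m}\bar\rho_\ell+8^\ell\tau_k+\frac2{s^2}\left(\|y\|^2+8^\ell\|R_0y\|^2\right).$$

Since $s^{-2}\le t^{1-\alpha}\le k^{1-\alpha}$,

$$[\bar\rho_{\ell+1}]_2\le\frac{8k}{m}[\bar\rho_\ell]_2+C\,8^\ell k^{1-\alpha}.$$

Take $k=\lceil m^{\kappa_\ell}\rceil$ and put $n_\ell=m^{(\alpha-1)\kappa_{\ell-1}}[\bar\rho_\ell]_2$. By (5), $n_{\ell+1}\le16n_\ell+C8^\ell$. Hence

$$[\bar\rho_\ell]_2\lesssim16^\ell\,m^{-(\alpha-1)\kappa_{\ell-1}},\qquad \frac{[\bar\rho_L]_2}{m}\lesssim16^L\,m^{-\alpha\kappa_L}. \tag{18}$$

This step holds for every $\beta>0$.

### D.4 Choice of the Comparison Vector

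Now let $k=\lfloor\min\{m^{\kappa_L},N/2\}\rfloor$. Subscripts $\le$ and $>$ denote the first $k$ coordinates and the remaining ones. Put

$$v=A_\le(A_\le^\top A_\le)^{-1}w^\star_\le,\qquad z=y-v\cdot x=w_>^\star\cdot\psi_>-v\cdot A_>\psi_> .$$

For finite $N$, the standard inverse Wishart identity says that $|v|^2$ has the law of $N|w^\star_\le|^2/\chi^2_{N-k+1}$. Here $N-k+1\ge N/2+1\ge6$. For $N=\infty$ we have $v=w^\star_\le$. In both cases, since $\beta<1$,

$$\big[|v|^2\big]_2\lesssim|w_\le^\star|^2\lesssim k^{\alpha(1-\beta)} .$$

The term $v\cdot A_>\psi_>$ vanishes when $N=\infty$. Otherwise, given $v$ and $\psi$, it is a centered Gaussian of variance $|v|^2|\psi_>|^2/N$. Therefore

$$\big[(z^{(0)})^2\big]_2\lesssim k^{-\alpha\beta}+k^{\alpha(1-\beta)}k^{1-\alpha}/N\lesssim k^{-\alpha\beta}.$$

The vector $v$ depends only on $A$, so $\mathbb E\|z\|^2=\mathbb E(z^{(0)})^2$. By (17) and Cauchy–Schwarz, $\mathbb E\|R_0z\|^2\lesssim k^{-\alpha\beta}$.

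Inserting these bounds and (18) into (16) gives

$$\mathbb E\mathcal L\lesssim16^L\left(k^{-\alpha\beta}+k^{\alpha(1-\beta)}m^{-\alpha\kappa_L}\right)\lesssim16^L\left(m^{-\chi_L}+N^{-\alpha\beta}\right).$$

Since $m\ge t/(6L)$, this proves (6). ∎

## E Proof of Theorem 4

### E.1 The Limit of Large Readout Norm

Let $N=\infty$ and fix the samples. In (4) and (9), the label enters the hidden weights only through $y/s$. As $s\to\infty$, update (4) therefore becomes $B\leftarrow B(I-chh^\top)$. The limiting feature maps are finite-rank perturbations of $I$, so the limits of $\rho_\ell$ are positive and the sampled $h_\ell$ are nonzero almost surely. The residual operators converge, and by (14) so does the loss.

Let $P_\ell$ be the limiting product (10) for stage $\ell$. We include the start in $P_1$, as an earliest factor $\Pi$ with $\omega=1$. Put $W_0=I$ and $W_\ell=P_\ell^\top W_{\ell-1}$. By (10) and (14), in the limit

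$$h_{\ell}=W_{\ell-1}\psi,\qquad y-f_L=(W_L^\top w^\star)\cdot\psi. \tag{19}$$

This is meaningful even when $|w^\star|=\infty$, because the range of $W_L-I$ is spanned by samples, whose pairings with $w^\star$ are their labels. Each $W_\ell$ is a contraction and does not depend on the labels. All of this also holds for the general cascades of part (b), which we treat first.

### E.2 A Layer Can Change Only So Many Modes

Put $D_\ell=\|W_\ell-I\|_F^2$. We claim that

$$\mathbb E(1+D_\ell)\le C_\ell\,t^{\kappa_\ell}. \tag{20}$$

This holds for $\ell=0$. For $\ell\ge1$, condition on the earlier stages and write $W=W_{\ell-1}$ and $J=\lceil4D_{\ell-1}\rceil+4$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of the covariance $W\Lambda W^\top$ of $h=h_\ell$. Since $W$ is a contraction, $\mu_j\le\lambda_j$.

At most $4D_{\ell-1}$ singular values of $W-I$ exceed $1/2$. So $|Wv|\ge|v|/2$ on a subspace of the first $2J$ coordinates of dimension at least $J$. The min–max principle gives $\mu_J\ge\lambda_{2J}/4$.

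In the eigenbasis, the coordinates $h_j$ are independent. Since $\mathbb E[1/\chi^2_{J-1}]=1/(J-3)$,

$$\mathbb E\frac{h_j^2}{|h|^2}\le\mu_j\,\mathbb E\Big[\Big(\sum_{i\le J,\ i\ne j}h_i^2\Big)^{-1}\Big]\le\frac{4\lambda_j}{\lambda_{2J}(J-3)}\lesssim j^{-\alpha}J^{\alpha-1}.$$

For a unit vector $v$, apply (7) with target $z=v\cdot h$ and comparison vector zero. The final iterate is $v-P_\ell v$, and $P_\ell$ is a contraction. Hence

$$|P_\ell v-v|^2\le\min\Big\{4,\ \sum_i\frac{(v\cdot h^{(i)})^2}{|h^{(i)}|^2}\Big\}.$$

Sum this over the eigenbasis, in which null vectors contribute nothing. Conditionally on the earlier stages,

$$\mathbb E\|P_\ell-I\|_F^2\lesssim\sum_j\min\{1,\ tj^{-\alpha}J^{\alpha-1}\}\lesssim t^{1/\alpha}J^{1-1/\alpha}.$$

Finally, $D_\ell\le2D_{\ell-1}+2\|P_\ell-I\|_F^2$. Jensen's inequality gives

$$\mathbb E(1+D_\ell)\le2\,\mathbb E(1+D_{\ell-1})+Ct^{1/\alpha}\big(\mathbb E(1+D_{\ell-1})\big)^{1-1/\alpha},$$

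and (20) follows from (5).

### E.3 Unchanged Modes Are Unlearned

Average the loss in (19) over the signs of $w^\star$ and keep only the diagonal terms. At most $4D_L$ diagonal entries of $W_L$ are below $1/2$, so

$$\mathbb E_{\rm signs}\mathcal L\ge\sum_j\lambda_j(w_j^\star)^2(W_L)_{jj}^2\gtrsim(1+D_L)^{-\alpha\beta}.$$

Jensen's inequality and (20) prove part (b).

For the cascade of Section 4, flip the same signs in $w^\star$ and in all the samples. This changes neither the labels, the learning rates nor the loss. The expected loss is therefore the same for every sign pattern, and the bound holds for the given target in the limit $s\to\infty$. Fatou's lemma transfers it, with half the constant, to all sufficiently large $s$. This proves part (a). ∎

## F Proof of Theorem 5

For $\beta>1$ we have $|w^\star|<\infty$. Taking $v=w^\star$ in (16) and using (18) proves part (a).

**The Two-Sweep Cascade Is Well Defined.** Lemma 2 is now applied to samples that were already seen, so we check again that $r\ne0$. Condition on the earlier stages, and let $z$ be the residual function at the beginning of the current stage. The residual met on sample $i$ in the forward sweep is a rational function of the $z^{(j)}$ and the inner products $h^{(j)}\cdot h^{(k)}$, with a positive denominator.

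When the other samples are small, this residual is close to $(1-\omega_i)z^{(i)}$. Its numerator is therefore a polynomial in Gaussian variables that is nonzero with positive probability. Such a polynomial is nonzero almost surely (Carbery and Wright, 2001).

**The Coefficients Shrink with the Features.** As in Appendix E.1, the loss converges almost surely as $s\to\infty$, so it suffices to prove the bound in this limit. The reverse sweeps change only the row along $e$, and by $O(1/s)$. The limiting features are therefore $h_{\ell+1}=W_\ell\psi$, where $W_1=\Pi$ and $W_\ell=P_\ell^\top W_{\ell-1}$. We claim that

$$y-f_\ell=(W_\ell w^\star)\cdot h_{\ell+1},\qquad1\le\ell\le L-1. \tag{21}$$

For $\ell=1$ this holds because $\Pi^2=\Pi$. Suppose that stage $\ell$ begins with residual $b\cdot h_\ell$. The reverse sweep applies the factors of (10) in the opposite order and leaves $(P_\ell^\top b)\cdot h_\ell$. The forward sweep then leaves

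$$(P_\ell P_\ell^\top b)\cdot h_\ell=(P_\ell^\top b)\cdot h_{\ell+1}.$$

This proves (21).

**The Loss.** Write $W=W_{L-1}$ and $k=\lceil m^{\kappa_{L-2}}\rceil$. Starting from $\rho_2\le\mathrm{tr}\,\Lambda$, the recursion of Appendix D.3 runs for one stage fewer and gives $\mathbb E\rho_L\le C_Lk^{1-\alpha}$.

By sign symmetry, $\mathbb E\,W^\top W$ is diagonal. Its entries $M_j$ lie in $[0,1]$ and satisfy $\sum_j\lambda_jM_j=\mathbb E\rho_L$. Also $(w_j^\star)^2/\lambda_j\asymp j^{2\alpha-1-\alpha\beta}$, and this exponent is nonnegative because $\beta\le2-1/\alpha$. Using $\beta>1$ for the tail,

$$\mathbb E|Ww^\star|^2\le\max_{j\le k}\frac{(w_j^\star)^2}{\lambda_j}\;\mathbb E\rho_L+\sum_{j>k}(w_j^\star)^2\le C_L\,k^{\alpha(1-\beta)}.$$

By (21) and Lemma 7, the expected final loss given the first $L-1$ stages is at most $8\rho_L|Ww^\star|^2/m$. Apply Markov's inequality to $\rho_L$, to $|Ww^\star|^2$, and conditionally to the final loss. With probability at least $1-\delta/2$,

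$$\mathcal L\le C_{L,\delta}\,\frac{k^{1-\alpha\beta}}{m}\le C'_{L,\delta}\;t^{-1-(\alpha\beta-1)\kappa_{L-2}} .$$

After doubling the constant, almost sure convergence gives the same bound with probability at least $1-\delta$ for all sufficiently large $s$. ∎
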